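# The Norm Does Matter: How Many Features a Euclidean Representation Needs to Match an $\ell_p$ Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Gao and Qi (2016) analyze robustness through a condition under which a classifier's features and an oracle agree on which inputs are close. They conclude that the choice of norms is immaterial. We determine the cost of this condition in the setting of their experiments: an $\ell_\infty$ oracle on $\mathbb R^n$ and a Euclidean feature space $\mathbb R^m$. We ask only that inputs within distance $1$ of a point be represented closer to it than inputs at distance at least $D$. The least possible number of features is
$$m=\exp\big((\pi^2+o(1))\,n/D^2\big)\qquad\text{for }1\ll D\ll\sqrt{n/\log n}.$$
The lower bound assumes no continuity, no margin and no architecture. For $\ell_p$ with $2<p<\infty$, the exponent has order $nD^{-2p/(p-2)}$, whereas $O_D(n\log n)$ features suffice for $p\le2$. On finite input spaces, exact agreement with an $\ell_\infty$ oracle is always possible with $2^{O(n)}$ features, which is optimal up to the base. In particular, the sphericity of a graph is bounded in terms of its cubicity.

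## 1 Introduction

A deep classifier can be viewed as a feature extractor followed by a linear rule. One way to make it robust is to train the extractor so that distances between features reflect distances perceived by an oracle, such as a human annotator.

(Wang et al., 2016) build a theory on this idea. Their Theorem 4.2 assumes that two inputs are close in feature space exactly when they are close for the oracle. Their Corollary 5.2 applies this theorem to any two norms on the same space and is summarized as "norm doesn't matter". Accordingly, their Siamese training penalizes Euclidean feature distance in order to resist $\ell_\infty$ attacks.

Norms on $\mathbb R^n$ have the same topology, but agreement at a fixed attack radius is a stronger requirement. This leaves three questions:

- Can a Euclidean representation agree with an $\ell_\infty$ oracle at all?
- How many features does approximate agreement take?
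- For which oracle norms is agreement cheap?

We answer them as follows:

- Section 2 relaxes agreement by a slack factor $D$.
- Section 4 gives matching lower bounds and constructions, with the exact exponential rate for $\ell_\infty$.
- Section 5 draws the consequences for robust representation learning.

Proofs are in Sections 7 and 8. Table 1 collects the notation.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $X\subseteq\mathbb R^n$ | Input space |
| $\lVert\cdot\rVert_p$ | The oracle's norm |
| $g:X\to\mathbb R^m$ | Feature extractor with $m$ features |
| $\lvert\cdot\rvert$ | Euclidean norm |
| $D>1$ | Slack |
| $C,\ C_p$ | Positive constants, absolute or depending only on $p$ |

## 2 Define Agreement with an Oracle

### 2.1 Previous Formulation

For these norms, Eq. (4.4) of (Wang et al., 2016) reads
$$|g(x)-g(y)|<\delta_1\iff\|x-y\|_p<\delta_2\qquad(x,y\in X).\tag{2.1}$$
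The implication from right to left makes the features stable under attack. A constant map satisfies it. The other implication keeps the features informative.

### 2.2 Relaxed Formulation

Take the attack radius as the unit of length. Call two inputs *near* if their $\ell_p$ distance is at most $1$, and *far* if it is at least $D$.

**Definition 2.1.** *The map $g$ is **$D$-equivalent** to the oracle if, for some $\delta_1$, near pairs have feature distance less than $\delta_1$ and far pairs have feature distance at least $\delta_1$. It is **$D$-faithful** if*
$$|g(x)-g(x')|<|g(x)-g(y)|\quad\text{whenever $x'$ is near $x$ and $y$ is far from $x$.}\tag{2.2}$$

With $\delta_2/D$ as the unit, Eq. (2.1) implies $D$-equivalence, which implies $D$-faithfulness. Our lower bounds assume only faithfulness, and our constructions achieve equivalence.

A violation of Eq. (2.2) gives an adversarial example. Consider the task with two prototypes $x'$ and $y$. The input $x$ is an admissible perturbation of $x'$, and the oracle finds it at least $D$ times closer to $x'$ than to $y$. Yet the nearest-prototype rule in feature space, which is a linear classifier, assigns it to $y$ or reports a tie.

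## 3 Background: Related Lower Bounds

**Bounds with a margin.** Metric cotype (Enflo, 1969; Mendel & Naor, 2008) obstructs maps from $\ell_p$, $p>2$, into Hilbert space that leave a quantitative gap between near and far pairs. (Andoni et al., 2018) study such threshold maps for general norms, and (Yang et al., 2020) use cotype to limit randomized smoothing.

Without a gap there is no obstruction in Hilbert space. For any norm, sending $x$ to the indicator of the ball of radius $\delta_2/2$ around $x$ satisfies Eq. (2.1) in $L_2$. Our bounds must therefore use the dimension.

**Bounds without slack.** The *cubicity* and *sphericity* of a graph are the least dimensions in which its edges are the pairs within a fixed $\ell_\infty$ distance and a fixed Euclidean distance, respectively. (Fishburn, 1983) compared the two parameters.

The graph $K_{N,N}$ has cubicity at most $2\lceil\log_2N\rceil$ for $N\ge2$ (Roberts, 1969) and sphericity at least $N$ (Reiterman et al., 1989). So Eq. (2.1) can require $2^{\lfloor n/2\rfloor}$ features. This is the closest earlier bound. The triangle inequality stops this example at $D=2$, a barrier discussed in (David et al., 2016). We know of no earlier superpolynomial bound for $D>2$, and of no earlier upper bound on sphericity in terms of cubicity alone.

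(Bilu & Linial, 2005) bound sphericity by showing spectrally that many distances are almost equal and then applying a rank inequality. Our lower bounds follow this outline, with random-walk comparisons of the kind used for metric cotype.

**Ordinal embeddings and invariance.** Our slack is a single-scale form of the relaxation of (Alon et al., 2008). (Chatziafratis & Indyk, 2023) and (Arvanitakis et al., 2026) prove dimension bounds for worst-case finite metrics and systems of triplets, rather than for a fixed normed space. (Tramèr et al., 2020) study a different conflict between sensitivity and invariance, caused by a mismatch between the attack norm and the oracle. Here those two coincide.

## 4 The Number of Features Needed

### 4.1 For an $\ell_\infty$ Oracle the Exponent is $\pi^2n/D^2$

**Theorem 4.1.** *Let $p=\infty$.*

*(a) For every $\gamma\in(0,1)$ there are $A,D_0,c>0$ such that, for all $n$ and all $D\ge D_0$, every $D$-faithful map on $\{0,1,\dots,\lfloor AD\rfloor\}^n$ has*
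$$m\ge c\exp\big((\pi^2-\gamma)\,n/D^2\big).$$

*(b) For all $n$ and all $D\ge4$, there is a $D$-equivalent map on $\mathbb R^n$ with*
$$m\le Cn^2\exp\big(\pi^2n/D^2\big).$$

*Proof.* See Sections 7.3 and 8.2. □

The map in (b) is a single layer of sines and cosines with a skip connection. No deeper model has a better exponential rate.

### 4.2 Every $p>2$ Has an Exponential Cost

**Theorem 4.2.** *(a) Let $2<p\le\infty$, let $L\ge2$ be an integer, and let $1<D\le16^{-1/p}L^{1-2/p}$. Every $D$-faithful map on $n^{-1/p}\{0,\dots,2L-1\}^n$ has*
$$m+1\ge10^{-4}\exp\big(n/(96L^2)\big).$$
*For $p=\infty$, the constant $96$ can be replaced by $12$.*

*(b) Let $2<p<\infty$ and $D\ge C_p$. There is a $D$-equivalent map on $\mathbb R^n$ with*
$$m\le C_pn^2\exp\big(C_p\,nD^{-2p/(p-2)}\big).$$

*Proof.* See Sections 7.2 and 8.2. □

Taking $L=\lceil(16^{1/p}D)^{p/(p-2)}\rceil$ shows that the two exponents agree up to a factor depending only on $p$.

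### 4.3 Exact Agreement is Possible on Every Finite Input Space

**Theorem 4.3.** *Let $p=\infty$. For every finite $X\subset\mathbb R^n$ and every $\delta_2>0$, Eq. (2.1) holds for some $\delta_1$ and some $g$ with $m\le Cn^2\,81^n$.*

*Proof.* See Section 8.3. □

The bound does not depend on the size of $X$, and hence not on the bit depth of an image. Together with the example $K_{N,N}$, it shows that the largest sphericity of a graph of cubicity at most $n$ is $2^{\Theta(n)}$.

## 5 Towards Understanding the Role of the Norm

### 5.1 Polynomial Width Gains Little over Raw Inputs

For an $\ell_\infty$ oracle, the identity map achieves every slack greater than $\sqrt n$. By Theorem 4.2(a), polynomially many features improve this by a factor of at most $O(\sqrt{\log n})$. For wider representations, solving the bounds of Theorem 4.1 for $D$ gives the following.

**Corollary 5.1.** *If $\ln m/\ln n\to\infty$ and $\ln m/n\to0$, the infimal slack achievable on $(\mathbb R^n,\|\cdot\|_\infty)$ with $m$ features is*
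$$(\pi+o(1))\sqrt{n/\ln m}.$$

The obstruction is already large at practical sizes. Take $224\times224\times3$ images with $256$ levels, an attack radius of $8$ levels, and $L=D=16$. Then $n/(12L^2)=49$. A representation that always ranks an $8$-level perturbation closer than a $128$-level change needs more than $10^{17}$ features.

### 5.2 The Cost Depends on the Oracle's Norm

Table 2: Features needed on $\mathbb R^n$. The first row follows from (Schoenberg, 1938) and (Rahimi & Recht, 2007); see Section 8.2. The other two rows hold for large $D$, up to factors polynomial in $n$.

| Oracle | Number of features |
|---|---|
| $\ell_p$, $1\le p\le2$ | $O_D(n\log n)$ for every $D>1$ |
| $\ell_p$, $2<p<\infty$ | $\exp\big(\Theta_p(nD^{-2p/(p-2)})\big)$ |
| $\ell_\infty$ | $\exp\big((\pi^2+o(1))n/D^2\big)$ |

The cost comes from comparing two copies of one encoder. The score $\sum_i\cosh\lambda(x_i-y_i)$ is an inner product of two different $2n$-dimensional encodings. It is at most $n\cosh\lambda$ on $\ell_\infty$-near pairs and at least $\cosh\lambda D$ on far pairs, so it separates them for large $\lambda$. In particular, sign-rank alone cannot prove our lower bounds.

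### 5.3 Scope

The theorems concern representations that match the oracle's metric throughout the input space, as Eq. (2.1) requires. A single fixed task may have a robust classifier with few features, and the violating triples need not be natural images.

The extra features in our constructions are functions of the oracle's features. They differ from the irrelevant directions treated in Corollary 5.1 of (Wang et al., 2016).

## 6 Conclusion

The agreement condition of Wang, Gao and Qi can be met by Euclidean features on every finite $\ell_\infty$ input space. Its worst-case cost is exponential in the input dimension, and it remains exponential under any constant slack. For growing slack, the rate is exactly $\pi^2n/D^2$. We have not determined the optimal base for fixed $D$ or for exact agreement.

## 7 Appendix: Proofs of the Lower Bounds

Throughout this section $X$ is a finite grid, $g$ is $D$-faithful, and
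$$\rho(x)=\max\{|g(x)-g(x')|^2:x'\in X\text{ near }x\}.$$
Every far pair satisfies
$$|g(x)-g(y)|^2>\max\{\rho(x),\rho(y)\}.\tag{7.1}$$
Our grids contain a far pair and are connected by near steps. Hence $m\ge1$ and $\rho$ is not identically zero.

### 7.1 Far Points at Almost Minimal Distance Force Many Features

The first lemma is a degree-three case of the polynomial method for spherical codes (Delsarte et al., 1977).

**Lemma 7.1.** *Let $U,U'$ be i.i.d. unit vectors in $\mathbb R^d$, and let $0<s\le1$. Then*
$$3s/d\le4s^3+4\,\mathbb P(\langle U,U'\rangle>s).$$

*Proof.* Put $t=\langle U,U'\rangle$. Then $\mathbb Et^3=|\mathbb EU^{\otimes3}|^2\ge0$ and $\mathbb Et^2=\|\mathbb EUU^\top\|_F^2\ge1/d$. The polynomial
$$t^3+3st^2-4s^3=(t-s)(t+2s)^2$$
is nonpositive for $t\le s$ and at most $4$ for $t\le1$. Take expectations. □

**Lemma 7.2.** *Let $Y,Y'\in X$ be conditionally i.i.d. given a finitely valued random variable $W$. Let $B$ be the event that they are not far. Suppose that $\mathbb E\rho(Y)>0$ and that, for some $\epsilon>0$,*
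$$\mathbb E|g(Y)-g(Y')|^2\le(1+\epsilon)\,\mathbb E\rho(Y),\tag{7.2}$$
$$\mathbb E[\rho(Y)1_B]\le\epsilon^3\,\mathbb E\rho(Y).\tag{7.3}$$
*Then $m+1\ge10^{-4}\epsilon^{-2}$.*

*Proof.* We may assume $\epsilon\le1/100$. Put
$$F=|g(Y)-g(Y')|^2-\rho(Y)1_{B^c}.$$
Then $F\ge0$ by Eq. (7.1), and $\mathbb EF\le2\epsilon\,\mathbb E\rho(Y)$. Therefore
$$\mathbb E\Big[\frac F{2\epsilon}+\frac{\rho(Y)1_B}{\epsilon^3}\Big]\le2\,\mathbb E\rho(Y).$$
The same inequality holds conditionally on some value of $W$ for which the right side is positive. Condition on that value, so that $Y,Y'$ are i.i.d. Scale and translate $g$ so that $\mathbb E\rho(Y)=1$ and $\mathbb Eg(Y)=0$. Now
$$\mathbb EF\le4\epsilon,\qquad b:=\mathbb E[\rho(Y)1_B]\le2\epsilon^3,\qquad \sigma^2:=\mathbb E|g(Y)|^2\ge\frac{1-b}2.$$

By Eq. (7.1), $(\rho(Y')-\rho(Y))_+\le F+\rho(Y')1_B$. By Jensen's inequality and symmetry,
$$\mathbb E|\rho(Y)-1|\le\mathbb E|\rho(Y)-\rho(Y')|\le8\epsilon+2b\le9\epsilon.$$
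Let $a(y)=\mathbb E[F\mid Y=y]$, so that $a(y)\ge|g(y)|^2+\sigma^2-\rho(y)$. By Markov's inequality, the set
$$T=\{y:a(y)+|\rho(y)-1|\le26\epsilon\}$$
has probability at least $1/2$. On $T$ we have $\rho\ge1-26\epsilon$ and $|g|^2\le\frac12+27\epsilon$.

Append one coordinate to place $g(T)$ on the sphere of squared radius $\frac12+27\epsilon$ in $\mathbb R^{m+1}$. Distances do not decrease. So the cosine of the angle between the images of a far pair is at most
$$1-\frac{1-26\epsilon}{1+54\epsilon}\le80\epsilon.$$
Moreover,
$$\mathbb P(B\mid Y,Y'\in T)\le\frac{4b}{1-26\epsilon}\le11\epsilon^3.$$
Lemma 7.1 with $s=80\epsilon$ gives $240\epsilon/(m+1)\le(4\cdot80^3+44)\epsilon^3$, which implies the claim. □

### 7.2 Proof of Theorem 4.2(a)

Define two symmetric Markov matrices on $\{0,\dots,2L-1\}$.

- $P$ moves to each neighboring integer with probability $1/4$ and otherwise stays.
- $Q$ exchanges $a$ and $a+L$, for $0\le a<L$, with probability $\theta=1/(8L^2)$ and otherwise stays.

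The matrix $P$ is diagonally dominant, hence positive semidefinite. For every real function $f$, Cauchy–Schwarz gives
$$\begin{aligned}\langle f,(I-Q^2)f\rangle&=2\theta(1-\theta)\sum_{a<L}(f(a+L)-f(a))^2\\&\le2\theta L^2\sum_{a<2L-1}(f(a+1)-f(a))^2=\langle f,(I-P)f\rangle.\end{aligned}$$
Thus $0\preceq P\preceq Q^2$, and consequently $P^{\otimes n}\preceq(Q^2)^{\otimes n}$.

Let $W$ be uniform on the grid, and let $Y,Y'$ be independent $Q^{\otimes n}$-steps from $W$. Let $W'$ be a $P^{\otimes n}$-step from $W$. It is near $W$, because the grid spacing is $n^{-1/p}$. Applying the matrix inequality to each coordinate of $g$ gives
$$\mathbb E|g(Y)-g(Y')|^2\le\mathbb E|g(W)-g(W')|^2\le\mathbb E\rho(W)=\mathbb E\rho(Y).$$
So Eq. (7.2) holds for every $\epsilon>0$.

Given $(W,Y)$, the coordinates of $Y'$ differ from those of $Y$ independently, each with probability at least $\theta$. If at least $\theta n/2$ of them differ, then
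$$\|Y-Y'\|_p\ge L(\theta/2)^{1/p}\ge D.$$
The Chernoff bound gives $\mathbb P(B\mid W,Y)\le e^{-\theta n/8}$. Apply Lemma 7.2 with $\epsilon^3=e^{-\theta n/8}$. For $p=\infty$, one differing coordinate suffices, so we may take $\epsilon^3=e^{-\theta n}$. □

### 7.3 Proof of Theorem 4.1(a)

To reach the constant $\pi^2$, we mix jumps of several lengths. We use the inequality of (Fejér, 1916): if $a_0+2\sum_{j=1}^{r-1}a_j\cos j\omega\ge0$ for all real $\omega$, then $|a_1|\le a_0\cos\frac\pi{r+1}$.

For an integer $r\ge2$, set
$$J=r^3,\qquad\tau=r^{-6},\qquad\kappa=2-2\cos\frac\pi{r+1}-6r^{-3}.$$
Then $\kappa\le1$, and $r^2\kappa\to\pi^2$ as $r\to\infty$.

**Lemma 7.3.** *Let $\mu$ be a probability measure on $\mathbb R$, and let $c_j=\int\cos(jt)\,d\mu(t)$. If $|c_j|\le\tau$ for all $r\le j<J$, then $\int t^2d\mu\ge\kappa$.*

*Proof.* The polynomial $1+2\sum_{j=1}^{J-1}(1-j/J)c_j\cos j\omega$ is an average of shifted Fejér kernels, so it is nonnegative. Its terms with $j\ge r$ have total absolute value at most $2J\tau=2r^{-3}$. Delete them and add $2r^{-3}$ to the constant term. Fejér's inequality gives
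$$(1-r^{-3})c_1\le(1+2r^{-3})\cos\frac\pi{r+1}.$$
Hence $1-\frac12\int t^2d\mu\le c_1\le\cos\frac\pi{r+1}+3r^{-3}$. □

We transfer the problem to a torus. For an integer $R$, let
$$\varphi:(\mathbb Z/2R)^n\to X=\{0,\dots,R\}^n$$
replace each coordinate by its cyclic distance to $0$. Put $h=g\circ\varphi$, and let $V$ be uniform on the torus. For any step $S$ independent of $V$, Parseval's identity gives
$$\mathbb E|h(V+S)-h(V)|^2=2\sum_\xi|\hat h(\xi)|^2\big(1-\mathbb E\cos\langle\xi,S\rangle\big),\tag{7.4}$$
where each $\xi_i$ ranges over the multiples of $\pi/R$ modulo $2\pi$. If $S\in\{0,\pm1\}^n$, the left side is at most $\bar\rho:=\mathbb E\rho(\varphi(V))$.

The next lemma controls the contribution of rare points.

**Lemma 7.4.** *If $R\ge5D$, then $\max\rho\le e^{3R}\bar\rho$.*

*Proof.* Translate $g$ so that $\mathbb Eh(V)=0$, and put $v^2=\mathbb E|h(V)|^2$. Let $S$ have independent coordinates equal to $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. For $\xi\ne0$,
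$$1-\prod_i\cos^2(\xi_i/2)\ge\sin^2\frac\pi{2R}\ge R^{-2}.$$
So Eq. (7.4) gives $v^2\le R^2\bar\rho/2$.

We have $|h(V)|\le2v$ with probability at least $3/4$. For fixed $x$, the first coordinate alone shows that $\varphi(V)$ fails to be far from $x$ with probability at most $(2D+1)/R<3/4$. Hence some $y$ far from $x$ has $|g(y)|\le2v$. By Eq. (2.2), every $x'$ near $x$ then satisfies
$$|g(x')|+2v\le2\,(|g(x)|+2v).$$
Any two grid points are joined by at most $R$ near steps, so $|g|\le2^{R+2}v$ everywhere. Thus $\max\rho\le32R^24^R\bar\rho\le e^{3R}\bar\rho$, since $R\ge5$. □

**Parameters.** Fix $r$ with $r^2\kappa\ge\pi^2-\gamma/2$, and set
$$\beta=\frac1{8J^2\ln(1/\tau)},\qquad\eta=\frac{e^{-4/\beta}}8,\qquad A=\lceil4J/\eta\rceil.$$
These constants depend only on $\gamma$. Let $\ell$ be the least even integer with $\ell\ge D/r$, and put
$$R=A\ell,\qquad N=n/\ell^2,\qquad k=\lfloor\beta N\rfloor,\qquad\epsilon=2e^{-\kappa N/2}.$$
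For large $D_0$ we have $\ell\le D$ and $5D\le R\le AD$. Restrict $g$ to $\{0,\dots,R\}^n$.

We may assume that $\beta N\ge1$, $\ln J\le N/(4J^2)$ and $\epsilon\le1$. Otherwise $n/D^2\le N$ is bounded in terms of $\gamma$, and the theorem follows from $m\ge1$ by decreasing $c$.

**The random pair.** Choose $j$ uniformly from $\{r,\dots,J-1\}$. Given $j$, let $Z$ and $Z'$ be independent sums of $k$ independent jumps, each uniform on $\{\pm j\ell e_1,\dots,\pm j\ell e_n\}$. All these choices are independent of $V$. Set
$$W=(V,j),\qquad Y=\varphi(V+Z),\qquad Y'=\varphi(V+Z').$$
The point $V+Z$ is uniform and independent of $j$ and of all the jumps. In particular, $\mathbb E\rho(Y)=\bar\rho>0$.

**Verification of Eq. (7.2).** Fix $\xi$. Reduce its coordinates modulo $\pi$ to $\zeta_i\in[-\pi/2,\pi/2]$, and put $u=|\zeta|^2/2$. A uniform step in $\{\pm1\}^n$ has Fourier coefficient
$$\prod_i\cos\xi_i\le\prod_i\cos\zeta_i\le e^{-u}.$$
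Since $\ell$ is even, the step $Z'-Z$ has Fourier coefficient
$$\psi=\frac1{J-r}\sum_{j=r}^{J-1}c_j^{2k}\ge0,\qquad c_j=\frac1n\sum_i\cos(j\ell\zeta_i).$$
By Eq. (7.4), it suffices to prove $1-\psi\le(1+\epsilon)(1-e^{-u})$. There are three cases.

- Suppose $u\le N/(2J^2)$. Then $c_j\ge1-J^2u/N\ge e^{-2J^2u/N}$. As $4kJ^2\le N$, we get $\psi\ge e^{-u}$.
- Suppose $N/(2J^2)<u<\kappa N/2$. The empirical distribution of the numbers $\ell\zeta_i$ has second moment $2u/N<\kappa$. By Lemma 7.3, some $|c_j|$ with $r\le j<J$ exceeds $\tau$. Hence $\psi\ge\tau^{2k}/J\ge e^{-N/(2J^2)}\ge e^{-u}$.
- Suppose $u\ge\kappa N/2$. Then $(1+\epsilon)(1-e^{-u})\ge(1+\epsilon)(1-\epsilon/2)\ge1\ge1-\psi$.

**Verification of Eq. (7.3).** Call a coordinate *safe* if its value in $V+Z$ has cyclic distance at least $J\ell$ from both $0$ and $R$. If exactly one of the $2k$ jumps uses some safe coordinate, then $Y$ and $Y'$ differ there by $j\ell\ge D$, so they are far.

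Coordinates are unsafe independently, each with probability at most $2J\ell/R\le\eta/2$. By Hoeffding's inequality, more than $\eta n$ are unsafe with probability at most $e^{-\eta^2n/2}$.

Condition on a value of $V+Z$ with at most $\eta n$ unsafe coordinates, and reveal the $2k$ jumps in order. Call a jump *bad* if its coordinate is unsafe or has already been used. Given the earlier jumps, this has probability at most
$$\eta+2k/n\le\eta+\ell^{-2}\le2\eta,$$
provided $D_0$ is large. On $B$, the coordinate of every jump that is not bad must be used again later. So at least $k$ jumps are bad. The conditional probability of $B$ is therefore at most
$$\binom{2k}k(2\eta)^k\le(8\eta)^k\le e^{-2N},$$
where we used $k\ge\beta N/2$. Lemma 7.4 now gives
$$\mathbb E[\rho(Y)1_B]\le\big(e^{-2N}+e^{3A\ell-\eta^2N\ell^2/2}\big)\bar\rho\le2e^{-2N}\bar\rho\le\epsilon^3\bar\rho.$$
The middle inequality holds for all $N\ge1$ once $D_0$, and hence $\ell$, is large enough.

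**Conclusion.** Lemma 7.2 yields $m+1\ge10^{-4}e^{\kappa N}/4$. For large $D_0$,
$$\kappa N\ge\frac{r^2\kappa\,n}{(D+2r)^2}\ge(\pi^2-\gamma)\frac n{D^2}.$$
Since $m\ge(m+1)/2$, the theorem follows. □

## 8 Appendix: Proofs of the Upper Bounds

### 8.1 From a Kernel to Finitely Many Features

Let $\Phi(v)=\mathbb E\cos\langle\omega,v\rangle$, where $\omega\in\mathbb R^n$ is random and $\mathbb E|\omega|^{1/2}\le\Lambda$ for some $\Lambda\ge1$. The first lemma is the random-feature argument of (Rahimi & Recht, 2007).

**Lemma 8.1.** *Let $R\ge1$ and $0<\eta<1$. There is a map $U:\mathbb R^n\to\mathbb R^{2M}$, with $M\le Cn\eta^{-2}\ln(2R\Lambda/\eta)$, such that $|U(x)-U(y)|^2$ depends only on $x-y$ and lies within $2\eta$ of $2-2\Phi(x-y)$ whenever $|x-y|\le R$.*

*Proof.* Sample independent copies $\omega_1,\dots,\omega_M$ of $\omega$, and put
$$U(x)=M^{-1/2}\big(\cos\langle\omega_j,x\rangle,\ \sin\langle\omega_j,x\rangle\big)_{j\le M}.$$
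Then $|U(x)-U(y)|^2=2-2\Phi_M(x-y)$, where $\Phi_M(v)=M^{-1}\sum_j\cos\langle\omega_j,v\rangle$.

With probability at least $1/2$, the average of $|\omega_j|^{1/2}$ is at most $2\Lambda$. Since $|\cos a-\cos b|\le2|a-b|^{1/2}$, the function $\Phi_M-\Phi$ is then $\frac12$-Hölder with constant $6\Lambda$.

The ball of radius $R$ has a net of mesh $(\eta/(12\Lambda))^2$ with at most $(432R\Lambda^2/\eta^2)^n$ points. For $M$ of the stated order, Hoeffding's inequality gives $|\Phi_M-\Phi|\le\eta/2$ on the whole net with probability at least $3/4$. When both events occur, the error is at most $\eta$ on the ball. □

**Lemma 8.2.** *Suppose $\Phi(v)\ge a+\epsilon$ for $\|v\|_p\le1$ and $\Phi(v)\le a$ for $\|v\|_p\ge D$, where $a\ge0$ and $\epsilon>0$. Then there is a $D$-equivalent map on $\mathbb R^n$ with $m\le Cn\epsilon^{-2}\ln(2n\Lambda/\epsilon)$.*

*Proof.* Put $\alpha^2=\epsilon/(2n)$. Apply Lemma 8.1 with $\eta=\epsilon/4$ and $R=3/\alpha$, and set $g(x)=(U(x),\alpha x)$.

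A near pair has $|x-y|^2\le n\le R^2$, so its squared feature distance is at most $2-2a-\epsilon$. For a far pair, the squared feature distance is at least $2-2a-\epsilon/2$ if $|x-y|\le R$, and at least $9$ otherwise. □

### 8.2 Proofs of Theorems 4.1(b) and 4.2(b)

Let $f\in H^1(\mathbb R)$ be real and even, with $\int f^2=1$. By Plancherel's theorem,
$$\phi(t)=\int f(s+t/2)f(s-t/2)\,ds$$
is the characteristic function of a symmetric distribution with second moment $\int(f')^2$. Products $\prod_i\phi(\lambda v_i)$ therefore have the form required in Section 8.1. In each case below, $\Lambda$ is polynomial in $n$.

**The case $p=\infty$.** Take $f(s)=\sqrt2\cos\pi s$ on $[-\frac12,\frac12]$ and zero elsewhere. This gives the kernel of (Bohman, 1960):
$$\phi(t)=(1-t)\cos\pi t+\pi^{-1}\sin\pi t\quad(0\le t\le1),\qquad\phi(t)=0\quad(t\ge1).$$
Here $-\phi'(t)=\pi(1-t)\sin\pi t\le\pi^2t(1-t)$. So for $0\le t\le1/4$,
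$$\phi(t)\ge1-\frac{\pi^2t^2}2+\frac{\pi^2t^3}3\ge1-\frac{\pi^2t^2}2+\frac{\pi^4t^4}8\ge e^{-\pi^2t^2/2}.$$
Apply Lemma 8.2 to $\Phi(v)=\prod_i\phi(v_i/D)$, with $a=0$ and $\epsilon=e^{-\pi^2n/(2D^2)}$. Since $\ln(1/\epsilon)\le n$, this proves Theorem 4.1(b). □

**The case $2<p<\infty$.** Take $f$ proportional to $e^{-|s|^p}$, and let $S$ have density $f^2$. Then $\phi(2t)=\mathbb Ee^{-\Delta}$, where
$$\Delta=|S+t|^p+|S-t|^p-2|S|^p.$$
Convexity gives $\Delta\ge2(S^2+t^2)^{p/2}-2|S|^p\ge2|t|^p$. Taylor's theorem gives $\Delta\le p(p-1)t^2(|S|+|t|)^{p-2}$. By Jensen's inequality, for some $b>0$ depending only on $p$,
$$e^{-b(t^2+|t|^p)}\le\phi(2t)\le e^{-2|t|^p}.$$
Assume $D^p\ge b+1$, and set
$$K=\max\Big\{1,\ n\big((b+1)D^{-p}\big)^{2/(p-2)}\Big\}\le n,\qquad\lambda^2=Kn^{2/p-1}.$$
Then $\lambda^p=K(K/n)^{(p-2)/2}$, so $\lambda^p\le K$ and $\lambda^pD^p\ge(b+1)K$.

Let $\Phi(v)=\prod_i\phi(2\lambda v_i)$. If $\|v\|_p\le1$, then $|v|^2\le n^{1-2/p}$, and so $\Phi(v)\ge e^{-2bK}$. If $\|v\|_p\ge D$, then $\Phi(v)\le e^{-2(b+1)K}$. Lemma 8.2 with $a=\epsilon=e^{-2bK}/2$ proves Theorem 4.2(b). □

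**The case $1\le p\le2$.** The function $e^{-\|v\|_p^p}$ is the characteristic function of a vector of independent $p$-stable variables, which have finite moments of order $1/2$. Lemma 8.2 with $a=e^{-D}$ and $\epsilon=e^{-1}-e^{-D}$ gives the first row of Table 2.

### 8.3 Proof of Theorem 4.3

Since $X$ is finite, we can rescale it so that the pairs to be represented as close are exactly those with $\|x-y\|_\infty\le1$.

Give $x$ the *cell* $z(x)=\lfloor x\rfloor\in\mathbb Z^n$ and the *color* $z(x)\bmod3$. Call two cells *adjacent* if their $\ell_\infty$ distance is $1$. Points in one cell are near. Points in distinct nonadjacent cells are not near. We first put all adjacent cells at exactly the same feature distance, and then break these ties.

**Step 1: placing the cells.** Let $c=3^{-n}$ and $E=\{0,\pm1\}^n\setminus\{0\}$. The function
$$(2\pi)^{-n}\Big(1+c\sum_{v\in E}\cos\langle\omega,v\rangle\Big)$$
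is a probability density on $[-\pi,\pi]^n$. Its characteristic function equals $c$ on $E$ and vanishes at all other nonzero lattice points.

Put $\eta=c^2/4$ and $\alpha^2=\eta/n$. Apply Lemma 8.1 with $R=3/\alpha$, and set $w_0(z)=(U(z),\alpha z)$. This uses at most $Cn^281^n$ features. The quantity $q(v)=|w_0(z+v)-w_0(z)|^2$ is even in $v$ and independent of $z$. For lattice vectors it satisfies
$$|q(v)-(2-2c)|\le3\eta\quad(v\in E),\qquad q(v)\ge2-2\eta\quad(\|v\|_\infty\ge2).$$

Each nonzero difference of colors has a unique representative in $E$. Define a symmetric matrix indexed by colors through
$$H_{a,a}=c/2,\qquad H_{a,a+v}=(q(v)-2+2c)/2\quad(v\in E).$$
The absolute values of the off-diagonal entries in a row sum to at most $3\eta/(2c)<c/2$. So $H$ is the Gram matrix of some vectors $w_1(a)\in\mathbb R^{3^n}$.

Set $w(z)=(w_0(z),w_1(z\bmod3))$. Adjacent cells now have squared distance exactly $2-c$. Distinct nonadjacent cells have squared distance at least $2-c/2$.

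**Step 2: breaking the ties.** We use the standard encoding of a conjunction of comparisons by geometric weights. Let $r_i(x)$ be the rank of the fractional part $\{x_i\}$ among the distinct fractional parts occurring in coordinate $i$.

Define a vector $e(x)$ with one block of $n$ coordinates for each unordered pair of distinct colors. If $x$ has color $a$, the blocks not involving $a$ are zero. In the block $\{a,a+v\}$, for $v\in E$, the $i$-th coordinate is
$$v_i\,(n+1)^{-v_ir_i(x)}.$$
Add one more coordinate for each color, used only by points of that color, so that all the vectors $e(x)$ have a common length $T$. This takes at most $n9^n+3^n$ coordinates.

Suppose $z(y)=z(x)+v$ with $v\in E$. The two vectors share just one block, so
$$-\langle e(x),e(y)\rangle=\sum_{i:\,v_i\ne0}(n+1)^{v_i(r_i(y)-r_i(x))}.$$
If $v_i=0$, then $|y_i-x_i|<1$. Otherwise $|y_i-x_i|=1+v_i(\{y_i\}-\{x_i\})$. Thus $x$ and $y$ are near exactly when every exponent in the sum is nonpositive. It follows that $|e(x)-e(y)|^2$ is at most $2T^2+2n$ if they are near, and at least $2T^2+2n+2$ if they are not.

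**Step 3: combining the maps.** Set
$$g(x)=\big(w(z(x)),\,t\,e(x)\big),\qquad\delta_1^2=2-c+t^2(2T^2+2n+1).$$
By Step 2, Eq. (2.1) holds for points in adjacent cells, for every $t>0$. Choose $t$ so small that $4t^2T^2<2-c$ and $\delta_1^2<2-c/2$. The first inequality handles points in one cell, and the second handles distinct nonadjacent cells. □
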